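# The Price of Lazy Schedules for Stochastic Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

*Lazy* interpolation schedules remove the drift of a generative SDE when the data are isotropic Gaussian. We determine how much can be gained, on a given data distribution, by replacing them with the best schedule for that distribution. We first measure error by the KL divergence between discrete trajectories. Up to a doubling of the error, no schedule saves more than a factor $O(\sqrt d\,L^2)$ in steps over a lazy schedule with one tuned parameter. Here $d$ is the dimension and $L$ is the logarithmic range of scales in the data. We construct Gaussian mixtures on which this factor is attained, and show that it drops to at most $25$ for log-concave data. We then turn to pathwise root mean square error, where the largest asymptotic gain over Gaussian data is $\Theta(d^{1/4})$. In contrast, the drift energy can only be reduced by the sharp factors $4$ for the SDE and $\pi^2/4$ for the ODE.

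## 1 Background

Flows and diffusions generate a sample from a density $\rho_X$ on $\mathbb R^d$ by integrating a differential equation. In the stochastic interpolant framework (Albergo et al., 2025), the solution has the marginals of $I_t=\alpha_tZ+\beta_tX$, where $X\sim\rho_X$ and $Z\sim\mathcal N(0,\mathbf I)$ are independent.

Damsholt, Frellsen and Ditlevsen (2026) showed that the schedule $(\alpha,\beta)$ can be changed after training, path by path. They identified the schedules that make the drift vanish for standard Gaussian data, and found that these save steps on a large image model. They left open what happens beyond Gaussian data, expecting good SDE schedules to start from a point mass there too.

We ask how much any such extension can gain. We compare schedules on the *same* data distribution, and the competitor may depend on that distribution and on the number of steps. The drift is exact throughout.

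### 1.1 Schedules and the statistically optimal SDE

**Definition 1.1 (schedule).** A *schedule* is a pair of positive, continuous, piecewise $C^1$ functions $\alpha,\beta$ on $(0,1)$ with limits $\beta_0=0$ and $\beta_1=1$, whose signal-to-noise ratio (SNR) $\gamma_t=\beta_t^2/\alpha_t^2$ increases strictly from $0$ to $\infty$.

This includes the density-admitting and point mass schedules of Damsholt et al. Up to a time change, a schedule is described by $a=\alpha^2/\beta$ as a function of $\gamma$, and $\beta=\gamma a$.

Let $Y_\gamma=\gamma X+\tilde B_\gamma$, with $\tilde B$ a Wiener process independent of $X$, and let $\eta_\gamma(y)=\mathbb E[X\mid Y_\gamma=y]$. This is the stochastic localization process (Eldan, 2013; Montanari, 2023). It is Markov and solves $dY=\eta_\gamma(Y)\,d\gamma+dB$ for a Wiener process $B$. The *statistically optimal SDE* is the equation satisfied by $X^*_t=a(\gamma_t)Y_{\gamma_t}$:
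$$
dX^*_t=b^*(t,X^*_t)\,dt+\sqrt{2\varepsilon^*_t}\,dW_t,\qquad b^*(t,x)=\frac{\dot a}{a}x+a\dot\gamma\,\eta_\gamma(x/a),\qquad 2\varepsilon^*=a^2\dot\gamma .
$$

**Definition 1.2 (lazy family).** For $p>0$ let $g_p(\gamma)=1/(\gamma+p)$. A schedule is *lazy with precision $p$* if $a=g_p$, or equivalently $p\alpha_t^2+\beta_t^2=\beta_t$.

These schedules give $b^*\equiv0$ for $X\sim\mathcal N(0,\mathbf I/p)$. Damsholt et al. take $p=1$, and choosing $p$ amounts to choosing the units of the data.

**Assumption 1.3.** The quantities $V=\frac1d\mathbb E|X-\mathbb EX|^2$ and $J=\frac1d\mathbb E|\nabla\log\rho_X(X)|^2$ are finite.

We set $L=1+\log(VJ)$, which is at least $1$ by the Cramér–Rao inequality. Early stopping is covered, since adding noise of variance $\tau$ to any data gives $J\le1/\tau$. The letter $C$ denotes absolute constants that may change from line to line.

## 2 Contributions

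1. Theorem 5.1 shows that the extra steps needed by the lazy family are governed by one number, the $L^1$ distance from the denoising error curve of the data to that of an isotropic Gaussian.
2. Theorem 5.2 is a non-asymptotic lower bound for every schedule and every data distribution. It limits the gain over the lazy family to $O(\sqrt d\,L^2)$, and to $25$ for log-concave data.
3. Theorem 5.3 constructs data on which the gain is of order $\sqrt d\,L^2$, for every $d$ and all large $L$.
4. Theorem 6.3 shows that the largest gain in pathwise error over Gaussian data is of order $d^{1/4}$. A single outlying eigenvalue attains it.
5. Proposition 7.1 gives the sharp limits on the gain in drift energy.

## 3 Related work

Schedules have been optimized for kinetic energy (Shaul et al., 2023), Lipschitz constants (Chen, Vanden-Eijnden and Xu, 2025), upper bounds on the KL error (Kong et al., 2026) and output error on Gaussian data (Hurault et al., 2026; Becker et al., 2026). Wainwright (2026) quantifies the benefit of adapting the time grid of one fixed scheme to the data. Here both competitors already have their best grid, so we isolate the benefit of adapting the spatial scale.

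Our starting point is the optimal isotropic reverse variance of Bao et al. (2022). Formulas for the one-step error in terms of mutual information appear in Reeves and Pfister (2025), Chen, Chewi, Daskalakis and Rakhlin (2026), Wainwright (2026) and Akhtar et al. (2026). The last paper shows that full covariance matrices improve the order of convergence. Koike (2026) relates the discretized Föllmer process to DDPM. Proposition 4.2 translates these facts into the language of schedules. To our knowledge, the largest possible gain over the lazy family has not been determined before.

Our proofs borrow from information theory. The jump in the denoising error of a random code is classical (Merhav et al., 2010), and Xun and Price (2026) use random codes for query lower bounds. The scale $d^{-1/2}$ of such jumps and the change of measure in Lemma A.1 go back to Dytso et al. (2018). Inequality (5) is the standard channel resolvability bound (Hayashi, 2006; Hou and Kramer, 2013). Section 6 uses the approach to optimal strong approximation developed for a fixed SDE by Clark and Cameron (1980) and Cambanis and Hu (1996).

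## 4 Trajectory error formulas

We first express the error of the best solver through a scalar function of the data. All proofs are in Appendix A.

Given a grid $0=t_0<\dots<t_n=1$, write $\gamma_j=\gamma_{t_j}$. The noise injected in step $j$ is
$$
\xi_j=\int_{t_j}^{t_{j+1}}\sqrt{2\varepsilon^*_t}\,dW_t=\int_{\gamma_j}^{\gamma_{j+1}}a\,dB .
$$
If $\int a^2$ diverges on the first step, as it does when $\alpha_0=1$, we allow any nonzero square-integrable function in place of $a$ there.

**Definition 4.1 (trajectory error).** A *solver* is a recursion $\hat X_{j+1}=f_j(\hat X_1,\dots,\hat X_j)+\xi_j$ with arbitrary measurable $f_j$. Its *error* is
$$
\mathrm{KL}\big(\mathrm{Law}(X^*_{t_1},\dots,X^*_{t_n})\,\big\|\,\mathrm{Law}(\hat X_1,\dots,\hat X_n)\big).
$$
Let $n^*(\delta)$ be the least $n$ for which some schedule, grid and solver have error at most $\delta$. Define $n^{\rm lazy}(\delta)$ in the same way using only lazy schedules, of any precision.

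The Euler–Maruyama scheme has this form, as do the predicted iterates of the predictor-corrector and Heun schemes. The error is the discrete counterpart of the path divergence that defines $\varepsilon^*$.

Let $\Sigma_\gamma=\mathrm{Cov}(X\mid Y_\gamma)$ and let $m(\gamma)=\frac1d\mathbb E\operatorname{tr}\Sigma_\gamma$ be the denoising error per coordinate. Let $\mathcal I(\gamma)$ be the mutual information between $X$ and $Y_\gamma$. For any law with finite variance, $m\in C^1(0,\infty)$ and
$$
\mathcal I'=\tfrac d2\,m,\qquad -m'=\tfrac1d\,\mathbb E\|\Sigma_\gamma\|_F^2\ \ge\ m^2 \tag{1}
$$
(Guo et al., 2005; Payaró and Palomar, 2009). Hence $r(\gamma)=1/m(\gamma)-\gamma$ is nondecreasing, a form of the single-crossing property of Guo et al. (2011). Linear estimation and the van Trees inequality give $g_J\le m\le g_{1/V}$, that is, $1/V\le r\le J$.

**Proposition 4.2 (optimal error on a grid).** Fix $0=\gamma_0<\dots<\gamma_n=\infty$ and $p>0$. Put $r_j=r(\gamma_j)$, $\psi(x)=e^x-1-x$, and
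$$
D_j=\int_{\gamma_j}^{\gamma_{j+1}}(g_{r_j}-m)\,d\gamma\ \ge0,\qquad R_j=\int_{\gamma_j}^{\gamma_{j+1}}(g_{r_j}-g_p)\,d\gamma .
$$

1. The least error over all schedules and solvers is $\frac d2\sum_jD_j$. Euler–Maruyama attains it under a schedule with $\alpha_0=0$ for which $a$ is a multiple of $g_{r_j}$ on step $j$.
2. The least error over lazy schedules with precision $p$ is $\frac d2\sum_j(D_j+\psi(R_j))$. Euler–Maruyama attains it with $\beta_t=t$.

Thus an optimal schedule starts from a point mass and is lazy piece by piece. It remains to find the cost of using only one piece.

## 5 Lazy schedules under arbitrary data

Define
$$
G_p=\int_0^\infty|m-g_p|\,d\gamma,\qquad G=\min_{p>0}G_p .
$$
The minimum exists because $\int|g_p-g_{p'}|=|\log(p/p')|$.

**Theorem 5.1 (excess steps).** For $0<\delta\le d/8$,
$$
n^{\rm lazy}(\delta)\ge\max\Big\{n^*(\delta),\ \frac{dG^2}{10\,\delta}\Big\},\qquad n^{\rm lazy}(2\delta)\le n^*(\delta)+\frac{2dG^2}{\delta}.
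$$

Our main lower bound shows that a large $G$ also forces every other schedule to take many steps.

**Theorem 5.2 (limit on the gain).** For every data distribution satisfying Assumption 1.3 and every $0<\delta\le d/8$,
$$
n^*(\delta)\ \ge\ \frac{n^{\rm lazy}(2\delta)}{1025\,\sqrt d\,L^2}.
$$
If $\rho_X$ is log-concave, then $n^*(\delta)\ge n^{\rm lazy}(2\delta)/25$.

*Remark.* The function $\kappa=\gamma m$ is the optimal noise-prediction loss per coordinate. Both bounds hold when $p$ is any SNR at which this loss equals $1/2$. If $X$ consists of independent blocks of dimension at most $k$, then $\sqrt d$ can be replaced by $\sqrt k$.

The dependence on both $d$ and $L$ is sharp.

**Theorem 5.3 (the limit is attained).** For every $d\ge1$ and $L_0\ge C$ there is a finite Gaussian mixture on $\mathbb R^d$ with $L_0/4\le L\le3L_0$ such that, for all $0<\delta\le1/16$,
$$
n^*(\delta)\le C\Big(\frac{\sqrt d}{\delta}+L\Big),\qquad n^{\rm lazy}(2\delta)\ge\frac{dL^2}{C\delta}.
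$$
In particular, $n^{\rm lazy}(2\delta)/n^*(\delta)\ge\sqrt d\,L^2/C$ if also $\delta\le\sqrt d/L$.

The centers of the mixture form a random code. Informally, the data look like one Gaussian until the center can be decoded, and like a much narrower Gaussian afterwards. The change takes a log-SNR window of width $d^{-1/2}$, and the best schedule spends its steps there. Any single lazy schedule injects the wrong amount of noise over a log-SNR range of order $L$.

## 6 Pathwise error under Gaussian data

Damsholt et al. evaluate solvers by their root mean square distance to a reference solution driven by the same noise. We study this criterion for $X\sim\mathcal N(0,\mathrm{diag}(1/p_1,\dots,1/p_d))$. We assume that the $p_i$ are not all equal, since otherwise a lazy schedule is exact.

**Definition 6.1 (pathwise error).** Let $e^*_n$ be the infimum of $(\mathbb E|X^*_1-f(\xi_0,\dots,\xi_{n-1})|^2)^{1/2}$ over schedules, $n$-step grids and measurable $f$. Define $e_n^{\rm lazy}$ in the same way using only lazy schedules.

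The solver here sees the exact noise increments $\xi_j$. The experiments of Damsholt et al. use rescaled increments of $W$, which carry the same information when $\varepsilon^*$ is constant.

Put $\mathbf g=(g_{p_1},\dots,g_{p_d})$ and
$$
v_*(\gamma)=\min_{k\in\mathbb R}\sum_ig_{p_i}^2(g_{p_i}-k)^2,\qquad v_p(\gamma)=\sum_ig_{p_i}^2(g_{p_i}-g_p)^2 .
$$

**Proposition 6.2 (error constants).** We have
$$
\lim_{n\to\infty} n\,e^*_n=\frac1{\sqrt{12}}\Big(\int_0^\infty v_*^{1/3}\Big)^{3/2},
$$
and the point mass schedule $a=|\mathbf g|/\sqrt d$ attains this limit. For every compact interval $K\subset(0,\infty)$,
$$
\inf_p\frac1{\sqrt{12}}\Big(\int_Kv_p^{1/3}\Big)^{3/2}\le\liminf_n n\,e_n^{\rm lazy}\le\limsup_n n\,e_n^{\rm lazy}\le\inf_p\frac1{\sqrt{12}}\Big(\int_0^\infty v_p^{1/3}\Big)^{3/2}.
$$

Both errors are of order $1/n$, so their ratio also measures the saving in steps.

**Theorem 6.3 (pathwise gain).** For every such Gaussian, $\limsup_ne_n^{\rm lazy}/e_n^*\le Cd^{1/4}$. For $d\ge4$ and precisions $(1,d,\dots,d)$, we have $\liminf_ne_n^{\rm lazy}/e_n^*\ge d^{1/4}/C$.

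In the extremal example, one direction carries about half of the total variance.

## 7 Drift energy

Laziness was originally motivated by low energy. For a drift $b$, let
$$
\Lambda=\int_0^1\big(\tfrac1d\mathbb E|b(t,I_t)|^2\big)^{1/2}dt .
$$
Then $\Lambda^2$ is the infimum, over time changes, of the energy $\frac1d\int_0^1\mathbb E|b|^2dt$. We consider both the SDE drift $b^*$ and the ODE velocity $\mathbb E[\dot I_t\mid I_t]$. Let $\Lambda_{\rm lazy}$ be the value under the original lazy family, which is $\alpha^2+\beta^2=\beta$ for the SDE and $\alpha^2+\beta^2=1$ for the ODE.

**Proposition 7.1 (energy gain).** If $\mathbb E|X|^2=d$, every schedule satisfies $\Lambda^2\ge\frac14\Lambda_{\rm lazy}^2$ for the SDE and $\Lambda^2\ge\frac4{\pi^2}\Lambda_{\rm lazy}^2$ for the ODE. Both constants are sharp in every dimension.

## 8 Discussion

In energy, lazy schedules are within a constant factor of optimal for all normalized data. In steps they can be polynomially suboptimal. For trajectory error at fixed $L$, our proof shows that a large gain requires a steep drop in the noise-prediction loss. For pathwise error, anisotropy suffices.

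The results have two limitations. Trajectory error bounds the KL error of the final sample from above, so our lower bounds do not transfer to the law of that sample. The pathwise theorem is asymptotic in $n$ and covers only Gaussian data. We do not know whether its upper bound extends to log-concave data.

## Appendix A: Proofs

### Proof of Proposition 4.2

The rescaled states $U_j=X^*_{t_j}/\beta_{t_j}=Y_{\gamma_j}/\gamma_j$ form a Markov chain with $U_n=X$. We take $U_0$ to be constant.

Consider step $j$, from $\gamma$ to $\gamma'=\gamma+h<\infty$, and define
$$
w(p)=\frac h{\gamma'^2}\exp\int_\gamma^{\gamma'}g_p=\frac{h\,(\gamma'+p)}{\gamma'^2(\gamma+p)} .
$$
We have $Y_{\gamma'}-Y_\gamma=hX+\sqrt hZ$ with $Z$ independent of $(X,Y_\gamma)$. Given $U_j$, the mean conditional variance of $U_{j+1}$ per coordinate is therefore $(h+h^2m(\gamma))/\gamma'^2=w(r_j)$. By (1), its conditional differential entropy is
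$$
\tfrac d2\log(2\pi eh/\gamma'^2)+\mathcal I(\gamma')-\mathcal I(\gamma)=\tfrac d2\big(\log(2\pi e\,w(r_j))-D_j\big).
$$
Both formulas extend to $\gamma'=\infty$, with $w(p)=g_p(\gamma)$. For the entropy, this holds because the differential entropy of $X+Z/\sqrt{\gamma'}$ tends to that of $X$.

By the chain rule, a Gaussian step with mean $f$ and covariance $w\mathbf I$ contributes
$$
\frac d2\Big(D_j+\psi\Big(\log\frac{w(r_j)}w\Big)\Big)+\frac{\mathbb E|f-\mathbb E[U_{j+1}\mid U_j]|^2}{2w}
$$
to the error. If $a$ is a multiple of $g_p$ on the step, then $w=\int_\gamma^{\gamma'}a^2/\beta_{t_{j+1}}^2=w(p)$, and $\log(w(r_j)/w(p))=R_j$. This proves both lower bounds.

To attain the first, take $a=c_jg_{r_j}$ on step $j$, with $c_{n-1}=1$ and the other constants chosen to make $a$ continuous. Then $\beta=\gamma a$ increases from $0$ to $1$, and $\alpha=\sqrt\gamma\,a$ vanishes at $0$. Use the time $t=\beta$.

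On step $j$, both $\gamma a=t$ and $a=(c_j-t)/r_j$ are affine in $t$. Hence so is
$$
\mathbb E[X^*_t\mid X^*_{t_j}]=a(\gamma_t)\big(Y_{\gamma_j}+(\gamma_t-\gamma_j)\eta_{\gamma_j}(Y_{\gamma_j})\big).
$$
The Euler step, taken with right derivatives of the schedule, therefore has the exact conditional mean. The same argument applies to $a=g_p$. ∎

### Proof of Theorem 5.1

Write $\bar\delta=2\delta/d\le1/4$ and $G_{p,j}=\int_{\gamma_j}^{\gamma_{j+1}}|m-g_p|$. The integrands defining $D_j$ and $R_j$ have constant sign. The triangle inequality thus gives
$$
|R_j|\le D_j+G_{p,j},\qquad G_{p,j}\le D_j+|R_j| .
$$
We also use that $x^2/3\le\psi(x)\le x^2$ on $[-1,1]$, and that $\psi>1/4$ outside this interval.

Suppose a lazy solver with $n$ steps has error at most $\delta$. Then $\sum(D_j+\psi(R_j))\le\bar\delta$, so $\sum R_j^2\le3\bar\delta$. By Cauchy–Schwarz,
$$
G\le\bar\delta+\sqrt{3n\bar\delta}\le\sqrt{5n\bar\delta}.
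$$
This proves the first claim, since $n^{\rm lazy}\ge n^*$ by definition.

We prove the second claim for any $p$, with $G_p$ in place of $G$. If $G_p=0$, the lazy solver is exact. Otherwise start from a grid with $n^*(\delta)$ steps and $\sum D_j\le\bar\delta$. Insert points that cut the measure $|m-g_p|\,d\gamma$ into $N=\lceil4G_p^2/\bar\delta\rceil$ equal parts.

Because $r$ is nondecreasing, this does not increase $\sum D_j$. On the new grid, $\sum G_{p,j}^2\le G_p^2/N\le\bar\delta/4$. Hence $|R_j|\le1/2$ and
$$
\sum_j(D_j+\psi(R_j))\le\sum_j\big(D_j+2D_j^2+2G_{p,j}^2\big)\le\bar\delta+2\bar\delta^2+\bar\delta/2\le2\bar\delta .
$$
We added at most $N-1\le2dG_p^2/\delta$ steps. ∎

### Proof of Theorem 5.2

In this proof a dot denotes differentiation in $z=\log\gamma$. Put
$$
\kappa=\gamma m,\qquad\theta_p=\gamma g_p,\qquad q=\gamma^2(-m'-m^2)\ge0,\qquad Q=\int_{\mathbb R}q\,dz .
$$
Both $\kappa$ and $\theta_p$ take values in $(0,1)$, with limits $0$ at $-\infty$ and $1$ at $+\infty$. They satisfy
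$$
\dot\theta_p=\theta_p(1-\theta_p),\qquad\dot\kappa=\kappa(1-\kappa)-q. \tag{2}
$$
We need three lemmas. The first limits how fast the loss can drop.

**Lemma A.1.** We have $-\dot\kappa\le5\sqrt d$. If $\rho_X$ is log-concave, then $\dot\kappa\ge0$.

*Proof.* Fix $\gamma$ and let $f$ be the optimal estimator of $X$ from $X+Z/\sqrt\gamma$. Its squared error is $|E|^2/\gamma$, where $E=Z-\mathbb E[Z\mid X+Z/\sqrt\gamma]$.

Now use the same $f$ when the noise variance is multiplied by $s$. A change of measure gives
$$
d\gamma\,m(\gamma/s)\le\mathbb E\big[|E|^2s^{-d/2}e^{(1-1/s)|Z|^2/2}\big],
$$
with equality at $s=1$. The likelihood ratio is differentiable in $L^2$ near $s=1$, and $\mathbb E|E|^4\le16\,\mathbb E|Z|^4=16d(d+2)$. So the derivatives at $s=1$ agree:
$$
-d\gamma^2m'=\tfrac12\mathbb E\big[|E|^2(|Z|^2-d)\big]\le2\sqrt{d(d+2)}\sqrt{2d}\le5d^{3/2}.
$$
The first claim follows from $\dot\kappa=\kappa+\gamma^2m'$.

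For log-concave data, the posterior is $\gamma$-strongly log-concave. The Brascamp–Lieb inequality then gives $\gamma\Sigma_\gamma\preceq\mathbf I$. By (1), $-\gamma^2m'\le\kappa$. ∎

For independent blocks, $\kappa$ is a weighted average of the losses of the blocks. This justifies the remark after the theorem.

The second lemma shows that every grid pays for $Q$.

**Lemma A.2.** Suppose $1/4-\dot\kappa\le A$ everywhere. If an $n$-step grid has $\sum D_j\le\bar\delta\le1/4$, then $Q\le(\sqrt{2A}+1/2)\sqrt{n\bar\delta}$.

*Proof.* On step $j$ let $u=\theta_{r_j}-\kappa\ge0$. Then $u$ vanishes at the left endpoint and $\int u\,dz=D_j$. Let $u_j$ be its value at the right endpoint, which is $0$ for the last step.

By (2), $\dot u=q+(1-\theta_{r_j}-\kappa)u\ge q-u$. The integral of $q$ over the step is therefore at most $u_j+D_j$.

Also $\dot u\le A$. The region under the graph of $u$ thus contains a triangle of height $u_j$ and base $u_j/A$, so $u_j\le\sqrt{2AD_j}$. Summing gives $Q\le\sqrt{2An\bar\delta}+\bar\delta$, and $\bar\delta\le\frac12\sqrt{n\bar\delta}$. ∎

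The third shows that $Q$ controls the distance to the lazy family.

**Lemma A.3.** Let $\kappa(z_*)=1/2$ and $p=e^{z_*}$. Then $G_p\le4LQ$. If $\kappa$ is nondecreasing, then $G_p\le2Q$.

*Proof.* We have $r(p)=p$. Since $r$ is nondecreasing, $\kappa\ge\theta_p$ before $z_*$ and $\kappa\le\theta_p$ after it. By (2),
$$
\frac d{dz}\log\frac\kappa{\theta_p}=\theta_p-\kappa-\frac q\kappa,\qquad\frac d{dz}\log\frac{1-\kappa}{1-\theta_p}=\theta_p-\kappa+\frac q{1-\kappa}.
$$
Integrate the first identity over $(z_*,\infty)$ and the second over $(-\infty,z_*)$. All boundary terms vanish, so
$$
G_p=\int_{\mathbb R}|\kappa-\theta_p|\,dz=\int_{z_*}^\infty\frac q\kappa\,dz+\int_{-\infty}^{z_*}\frac q{1-\kappa}\,dz .
$$
If $\kappa$ is nondecreasing, both denominators are at least $1/2$.

In general, $\dot\kappa\ge-q$ shows that they are at least $1/2-Q$. Thus $G_p\le4Q$ when $Q\le1/4$. When $Q>1/4$, note that $m$ and $g_p$ both lie between $g_J$ and $g_{1/V}$. Hence $G_p\le\log(VJ)\le4LQ$. ∎

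To finish, let $n=n^*(\delta)$. The proof of Theorem 5.1 gives $n^{\rm lazy}(2\delta)\le n+4G_p^2/\bar\delta$.

In general we may take $A=6\sqrt d$. Then $Q^2\le16\sqrt d\,n\bar\delta$, so $4G_p^2/\bar\delta\le1024\sqrt d\,L^2n$.

For log-concave data we may take $A=1/4$. Then $Q^2\le\frac32n\bar\delta$, so $4G_p^2/\bar\delta\le24n$. ∎

### Proof of Theorem 5.3

**The data.** Let $M=\lceil e^{dL_0/2}\rceil$, $c=M^{2/d}$ and $\tau=c^{-2}$, so that $L_0\le\log c\le L_0+2$. Draw $M$ independent standard Gaussian codewords, and let $U$ be uniform on them. The data are $X=U+\sqrt\tau Z'$, with $Z'$ an independent standard Gaussian.

For a fixed codebook, put $P=\frac1d\mathbb E|U|^2$ and $\Phi=\exp(2\mathcal I_U/d)$, where $\mathcal I_U$ is the function $\mathcal I$ for the law of $U$. By (1), $\Phi$ is increasing and concave, with $\Phi(0)=1$ and $\Phi'\le P$. Also $\mathcal I_U\le\log M$. Thus $\Phi\le\min(1+P\gamma,c)$.

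The corresponding function for $X$ is
$$
\Phi_X(\gamma)=(1+\tau\gamma)\,\Phi\Big(\frac\gamma{1+\tau\gamma}\Big). \tag{3}
$$
In terms of it,
$$
D_j=\log\frac{\Phi_X(\gamma_j)+(\gamma_{j+1}-\gamma_j)\Phi_X'(\gamma_j)}{\Phi_X(\gamma_{j+1})}. \tag{4}
$$
The transformation in (3) preserves affine functions and ratios, so it maps tangent lines to tangent lines. We may therefore evaluate (4) with $\Phi$ in place of $\Phi_X$, on the image of the grid in $[0,c^2]$.

**A random coding estimate.** Write $y=\log((1+\gamma)/c)$ and define the nonnegative deficits
$$
\Delta_-(y)=\log\frac{1+P\gamma}{\Phi(\gamma)}\quad(-\log c\le y\le0),\qquad\Delta_+(y)=\log\frac c{\Phi(\gamma)}\quad(y\ge0).
$$
Let $Y=\sqrt\gamma\,u_1+Z$, where $u_1$ is the first codeword. Let $\imath$ be the logarithm of the ratio of the $\mathcal N(\sqrt\gamma u_1,\mathbf I)$ and $\mathcal N(0,(1+\gamma)\mathbf I)$ densities at $Y$. Then
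$$
\imath=\log M+\frac{dy}2+\zeta,\qquad\zeta=\frac12\Big(\frac{|Y|^2}{1+\gamma}-|Z|^2\Big).
$$
Both terms in $\zeta$ are $\chi^2_d$ variables, so $\mathbb E\zeta=0$ and $\mathbb E\zeta^4\le Cd^2$. Jensen's inequality, applied to the other codewords in the mixture density of $Y$, gives
$$
\mathbb E\,\mathcal I_U(\gamma)\ge\mathbb E\big[\imath-\log(1+e^\imath/M)\big]=\log M-\mathbb E\log(1+Me^{-\imath}). \tag{5}
$$
Since $\mathbb E\log(1+P\gamma)\le\log(1+\gamma)$, the two forms of (5) yield
$$
\mathbb E\Delta_\pm(y)\le\tfrac2d\,\mathbb E\log\big(1+e^{|\zeta|-d|y|/2}\big).
$$
Put $s=\sqrt d\,|y|$. Splitting according to whether $|\zeta|\ge d|y|/4$, the logarithm is at most
$$
e^{-s/4}+(1+|\zeta|)\Big(\frac{1+4|\zeta|/\sqrt d}{1+s}\Big)^3 .
$$
Consequently $\mathbb E\Delta_\pm(y)\le Cd^{-1/2}(1+\sqrt d\,|y|)^{-3}$.

**Fixing the codebook.** Let $y_0=0$ and $y_{k+1}=y_k+\min(1,2^kd^{-1/2})$. Then $\sqrt d\,y_k\ge k$. By Jensen's and Markov's inequalities, some codebook satisfies
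$$
P\le C,\qquad\sum_k\sqrt{\Delta_+(y_k)}+\sum_{k:\,y_k\le\log c}\sqrt{\Delta_-(-y_k)}\le Cd^{-1/4}. \tag{6}
$$
Fix it. In particular $\Delta_+(0)\le C$, so $\Phi(c-1)\ge c/C$. Concavity and monotonicity extend this to
$$
\Phi(\gamma)\ge\min(1+\gamma,c)/C\qquad\text{for all }\gamma\ge0. \tag{7}
$$

**The best schedule.** The points $ce^{\pm y_k}-1$ cut $(-1,\infty)$ into intervals, and neighboring intervals have lengths within a factor $C$. Call their nonempty intersections with $[0,c^2]$ *blocks*. There are at most $C(\log c+\log d)$ blocks.

For a block $[x,x']$ define
$$
\omega=\frac{(x'-x)\,(\Phi'(x)-\Phi'(x'))}{\Phi(x)} .
$$
By concavity, a step of length $h$ inside the block has $D_j\le h(\Phi'(\gamma_j)-\Phi'(\gamma_{j+1}))/\Phi(x)$. Dividing the block into $N$ equal steps thus gives $\sum D_j\le\omega/N$. We bound $\omega$ in three cases, using (7) each time.

- The two blocks touching $c-1$ have length at most $2c/\sqrt d$. Since $\Phi'\le P$, they have $\omega\le C/\sqrt d$.
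- For a block further left, let $[x',x'']$ be its right neighbor. The function $f=1+P\gamma-\Phi$ is convex and nonnegative, so
$$
\Phi'(x)-\Phi'(x')\le f'(x')\le\frac{f(x'')}{x''-x'}\le\frac{(1+Px'')\,\Delta_-}{x''-x'},
$$
where $\Delta_-$ is evaluated at $\gamma=x''$. Since $1+x''\le e^2(1+x)$, we get $\omega\le C\Delta_-$.
- For a block further right, let $[x'',x]$ be its left neighbor. Then
$$
\Phi'(x)\le\frac{c-\Phi(x'')}{x-x''}\le\frac{c\,\Delta_+}{x-x''},
$$
where $\Delta_+$ is evaluated at $\gamma=x''$. Hence $\omega\le C\Delta_+$.

By (6), $\Omega=\sum\sqrt\omega\le Cd^{-1/4}$. Give each block $1+\lfloor\Omega\sqrt\omega/\bar\delta\rfloor$ steps. Then $\sum D_j\le\bar\delta$, and Proposition 4.2 gives
$$
n^*(\delta)\le C(\log c+\log d)+\Omega^2/\bar\delta\le C\big(\log c+\sqrt d/\delta\big).
$$

**Lazy schedules.** For the data $X$ and any $\gamma$,
$$
G_p\ge\Big|\int_0^\gamma(m-g_p)\Big|=\Big|\log\frac{\Phi_X(\gamma)}{1+\gamma/p}\Big| .
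$$
If $p\le\sqrt c$, let $\gamma\to\infty$. By (3), the ratio tends to $p\tau\Phi(c^2)\le c^{-1/2}$. If $p\ge\sqrt c$, take $\gamma=2c$. By (3) and (7), the ratio is at least $\sqrt c/C$. Thus $G\ge\frac12\log c-C$.

On the other hand, $V\le P+1$ and $J\le c^2$, so $G\le L\le2\log c+C$. For large $L_0$ this gives $L_0/4\le G\le L\le3L_0$. Theorem 5.1 now yields $n^{\rm lazy}(2\delta)\ge dL^2/(C\delta)$. ∎

### Proof of Proposition 6.2

Here $\eta_\gamma(y)=\mathrm{diag}(\mathbf g)\,y$, and Itô's formula gives $X_1^*=\int_0^\infty\mathrm{diag}(\mathbf g)\,dB$. The best estimator is the Gaussian conditional expectation. Its squared error is
$$
\sum_j\ \min_{\mathbf c\in\mathbb R^d}\int_{\gamma_j}^{\gamma_{j+1}}|\mathbf g-a\mathbf c|^2\,d\gamma. \tag{8}
$$

**Upper bounds.** Let $v=a^2|(\mathbf g/a)'|^2$. Since $g_{p}'=-g_{p}^2$, this equals $v_p$ for $a=g_p$ and $v_*$ for $a=|\mathbf g|/\sqrt d$.

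Use the variable $\tau=\gamma/(1+\gamma)$. In both cases, the curve $\mathbf g/a$ and the density of $a^2d\gamma$ are smooth on $[0,1]$. Choose $\mathbf c$ to be the value of $\mathbf g/a$ at the midpoint of the step, which takes one evaluation of $\eta$ per step.

A step of $\tau$-length $h$ then costs $h^3(\nu+o(1))/12$, uniformly on $[0,1]$, where $\nu^{1/3}d\tau=v^{1/3}d\gamma$. Choose the grid to equidistribute $(\nu+\sigma)^{1/3}d\tau$ with $\sigma>0$. Letting $n\to\infty$ and then $\sigma\to0$ proves the upper bounds.

**Lower bounds.** On an interval let $H=\int\mathbf g\mathbf g^\top d\gamma$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By optimality of the singular value decomposition, the corresponding term of (8) is, for any $a$, at least
$$
\operatorname{tr}H-\lambda_1\ge\frac{\sum_{i<k}\lambda_i\lambda_k}{\operatorname{tr}H}=\frac{\iint|\mathbf g(x)\wedge\mathbf g(x')|^2\,dx\,dx'}{2\int|\mathbf g|^2}.
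$$
The last expression is positive on every nondegenerate interval, because the $p_i$ are not all equal. On an interval of length $h\to0$ inside $K$, it equals $h^3(v_*+o(1))/12$ uniformly, since $v_*=|\mathbf g\wedge\mathbf g'|^2/|\mathbf g|^2$.

Intersect every step with $K$, which can only decrease (8). If the error tends to zero, the lengths $h_j$ of these pieces tend to zero uniformly. Hölder's inequality gives $\sum h_j^3v_*\ge n^{-2}(\sum h_jv_*^{1/3})^3$, and the last sum tends to $\int_Kv_*^{1/3}$. Exhausting $(0,\infty)$ proves the claim for $e_n^*$.

For $a=g_p$, Taylor expansion of (8) gives $h^3(v_p+o(1))/12$ on each piece. This is uniform in $p$, because $g_p/g_p(1)$ and its reciprocal are bounded in $C^2(K)$ uniformly in $p$. The same Hölder argument finishes the proof. ∎

### Proof of Theorem 6.3

**Upper bound.** Dots again denote derivatives in $z=\log\gamma$. Write $\theta_i=\gamma g_{p_i}$ and $S=\sum\theta_i^2$. Let $\mu$ and $\sigma^2$ be the mean and variance of the $\theta_i$ under the weights $\theta_i^2/S$. From $\dot\theta_i=\theta_i(1-\theta_i)$ we obtain
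$$
\dot S=2(1-\mu)S,\qquad\dot\mu=\mu(1-\mu)-3\sigma^2 .
$$
Let $z_*$ be the first point at which $\mu=1/2$. Put $p=e^{z_*}$, $\theta=\gamma g_p$, and
$$
F=\frac{S\sigma^2}\gamma=\frac1{2\gamma S}\sum_{i,k}\theta_i^2\theta_k^2(\theta_i-\theta_k)^2,\qquad T=\frac{S(\theta-\mu)}\gamma .
$$
Then $\gamma^3v_*=F$, and $\gamma^3v_p=F+S(\theta-\mu)^2/\gamma\le F+|T|$. By Proposition 6.2 it suffices to prove
$$
\int|T|^{1/3}dz\le Cd^{1/6}\int F^{1/3}dz. \tag{9}
$$

Differentiation gives $\dot T=3F+(2-\theta-3\mu)T$, and $T(z_*)=0$. Therefore
$$
T(z)=3\int_{z_*}^zF(y)\exp\Big(\int_y^z(2-\theta-3\mu)\Big)dy .
$$
Before $z_*$ we have $\mu\le1/2$ and $\int_{-\infty}^{z_*}\theta=\log2$. For $z<y<z_*$, the exponential is thus at most $2e^{-(y-z)/2}$.

After $z_*$ we have $\int_{z_*}^\infty(1-\theta)=\log2$. We also have $1/4\le S\le d$, since $S$ is increasing and $\max_i\theta_i(z_*)\ge1/2$. For $z_*<y<z$, put $x=z-y$ and $x_0=\frac12\log(4d)$. Then
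$$
\int_y^z(1-3\mu)=\frac32\log\frac{S(z)}{S(y)}-2x\le3x_0-2x .
$$
This integral is also at most $x$, and hence at most $x_0-|x-x_0|$. The exponential is thus at most $4\sqrt d\,e^{-|x-x_0|}$.

Together, these estimates give $|T|\le12\sqrt d\,(F*k)$, where $k(x)=e^{-|x|/2}+e^{-|x-x_0|}$.

Each nonzero summand in the formula for $F$ has logarithmic derivative in $[-2,6]$, and that of $\gamma S$ lies in $[1,3]$. Hence $|\dot F|\le5F$, and $F(y)k(z-y)$ varies by a factor of at most $e^6$ on unit intervals in $y$. Splitting the convolution into unit intervals and using subadditivity of the cube root gives
$$
(F*k)^{1/3}\le C\,F^{1/3}*k^{1/3}.
$$
Since $\int k^{1/3}\le C$, integration proves (9).

**The example.** Take the precisions $(1,d,\dots,d)$. Choosing $k=g_d$ or $k=g_1$ in the definition of $v_*$ gives $v_*\le\min(\gamma^{-4},\gamma^{-2}/d)$. Splitting the integral at $\gamma=\sqrt d$, we find $\int v_*^{1/3}\le6d^{-1/6}$.

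If $p\ge2$, then $v_p\ge g_1^2(g_1-g_2)^2\ge1/C$ on $[1,2]$. If $p\le2$, then $v_p\ge(d-1)g_d^2(g_2-g_d)^2\ge1/(Cd^3)$ on $[d,2d]$. So $\int_1^{2d}v_p^{1/3}\ge1/C$ for every $p$. Proposition 6.2 with $K=[1,2d]$ gives the claim. ∎

### Proof of Proposition 7.1

**The SDE.** Let $\tau=\gamma/(1+\gamma)$ and $\Xi=\tau X+\sqrt{\tau(1-\tau)}Z$. The lazy drift in time $\tau$ is $v=\mathbb E[X-\sqrt{\tau/(1-\tau)}\,Z\mid\Xi]$. We have
$$
\mathbb E|\Xi|^2=d\tau,\qquad\mathbb E\langle v,\Xi\rangle=0,\qquad w^2:=\tfrac1d\mathbb E|v|^2\le\frac1{1-\tau}.
$$
Any schedule multiplies the lazy state by $\chi=\beta/\tau$, and its drift in time $\tau$ is $\chi'\Xi+\chi v$. Thus $\Lambda=\int_0^1(\tau\chi'^2+w^2\chi^2)^{1/2}d\tau$.

Let $\ell(\tau)=\int_0^\tau w\le2-2\sqrt{1-\tau}$ and $f=1-(1-\ell/2)^2$. Then $0\le f\le\tau$ and $f'=w\sqrt{1-f}$. By Cauchy–Schwarz,
$$
(\chi f)'\le(\tau\chi'^2+w^2\chi^2)^{1/2}(f^2/\tau+1-f)^{1/2}\le(\tau\chi'^2+w^2\chi^2)^{1/2}.
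$$
At $\tau=0$ we have $\chi f\le\beta\to0$, and at $\tau=1$ we have $\chi=1$. Hence $\Lambda\ge f(1)\ge\ell(1)/2=\Lambda_{\rm lazy}/2$.

**The ODE.** As in Shaul et al. (2023), use polar coordinates $(\alpha,\beta)=\chi(\cos\phi,\sin\phi)$. Put $\Xi=Z\cos\phi+X\sin\phi$ and $v=\mathbb E[\partial_\phi\Xi\mid\Xi]$. Now $\mathbb E|\Xi|^2=d$, $\mathbb E\langle v,\Xi\rangle=0$ and $w^2:=\frac1d\mathbb E|v|^2\le1$. Thus $\Lambda=\int_0^{\pi/2}(\chi'^2+w^2\chi^2)^{1/2}d\phi$.

With $\ell(\phi)=\int_0^\phi w\le\phi$, the integrand is at least $(\chi\sin\ell)'$. Since $\chi\sin\ell\le\beta\to0$ at $\phi=0$, we get $\Lambda\ge\sin\Lambda_{\rm lazy}\ge\frac2\pi\Lambda_{\rm lazy}$.

**Sharpness.** Take $X\sim\mathcal N(x_0,\mathbf I/p)$ with $|x_0|^2=d(1-1/p)$, and let $p\to\infty$. The denoising error is at most $1/p$, so $w$ tends pointwise to its upper bound in both cases. By dominated convergence, $\Lambda_{\rm lazy}$ tends to $2$ for the SDE and to $\pi/2$ for the ODE.

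Under the schedule $a=g_p$ with $\beta_t=t$, the SDE drift is $x_0$ and the ODE velocity is $x_0+(x-tx_0)/(2t)$. Both have $\Lambda\le1+p^{-1/2}$. ∎
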